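# The Long-Run Cost of Absolutely Expedient Imitation

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite population faces a repeated decision problem with bounded payoffs. In each round every individual observes one other individual, drawn from a strongly connected network. She then revises her mixed strategy by an absolutely expedient imitative rule, whose coefficients may depend on the past. We consider problems with a unique best action whose mean is below the payoff bound, and rules whose loss grows more slowly than every power of the horizon $T$ in all such problems. We find the least possible loss of the population, including its leading constant. To first order, each inferior action must be played $\max\{1/K,\gamma/J\}\log T$ times. Here $K$ is an information index, $J$ is the greatest speed at which imitation can remove probability from the action, and $\gamma$ is a fractional domination number of the network. One profile of rules, using no communication, attains this bound in all these problems, under both common and independent shocks. If the payoff difference determines the probability of a revision instead of its size, the term $\gamma/J$ disappears. With independent shocks the population then has, to first order, the loss of a planner who sees everything.

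## 1 Introduction

Imitation is usually defended on the ground that it lets a population profit from the experience of all its members. The axiomatic theory of imitation, however, looks only one round ahead. It tells us which rules improve performance tomorrow. It does not tell us how much a population which follows these rules gives up in the long run.

The one-round property is *absolute expediency* (Lakshmivarahan and Thathachar (1973), Börgers et al. (2004)): the expected payoff must rise in every non-trivial environment. Morales (2002) studies an individual who sees the action and payoff of one other individual, and who may revise only the probabilities of the two actions she has seen. He shows that she must transfer probability between them in proportion to the payoff difference. The result is the same whether payoff shocks are common or independent across individuals. His model is a reduced form, so the coefficients of proportionality may depend on anything that happened earlier.

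In this paper we let every member of a finite population behave in this way in every round, and we ask for the smallest cumulative loss that the population can achieve. The question is not settled by the usual theory of bandit problems, because an expedient imitator cannot simply act on what she knows. She cannot decide to experiment more, since the total probability of her inferior actions is a supermartingale. Nor can she decide to drop an action, since its probability moves only when she plays it or sees it played.

We give an exact answer for strongly connected networks and for problems with a unique best action whose mean is below the payoff bound. Among rules whose loss is subpolynomial in all such problems, the least loss over $T$ rounds is asymptotically

$$
\sum_{s\ne s^*}\Delta_s\max\Big\{\frac1{K_s},\frac{\gamma(P)}{J_s}\Big\}\log T ,
$$

where $\Delta_s$ is the payoff gap of action $s$. The first term in the maximum is the cost of finding out that $s$ is inferior. It does not depend on the size of the population. The second is the cost of making everybody abandon $s$. It depends on the network $P$, and it is proportional to the size of the population when sampling is symmetric. The two costs do not add up, because the same plays can serve both purposes.

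The formula separates things which the one-round theory treats alike. The same payoff distributions can give a total loss that is independent of the population size under independent shocks, and proportional to it under common shocks. The form of proportional imitation matters too. In Schlag (1998) the payoff difference determines the *probability* of a switch. If we apply this device to transfers of probability, the expected motion is unchanged, but we show that the second cost vanishes.

Earlier long-run results are of two kinds. For simple adaptive rules, Oyarzun and Ruf (2014) give conditions for almost sure convergence to a best action. Celis et al. (2017) bound the average loss of a population of imitators by a small constant. Denisov and Walton (2020) obtain logarithmic loss for a single decision maker whose learning rate is small relative to the payoff gap. These papers do not identify the best attainable constant. For unrestricted rules, that constant is known from Lai and Robbins (1985), Burnetas and Katehakis (1996) and Honda and Takemura (2010). Newton et al. (2021) attain it on networks, for Bernoulli payoffs, with agents who exchange recommendations and need not be expedient or imitative. Domination also appears in bandit problems with side observations (Buccapatnam et al. (2017), Kolla et al. (2016)). There it reflects the gathering of information. Here it reflects the adjustment of behaviour, and it would matter even if information were freely shared.

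Section 2 describes the population. Section 3 defines the rules and the loss. Section 4 states and discusses the results, and Section 5 concludes. Proofs are in the Appendix.

## 2 Framework

There are $N\ge2$ individuals and a finite set $S$ of $m\ge2$ actions.

**Definition 1** *An* environment *is the distribution of a payoff vector $X\in[0,1]^S$. Write $\pi_s=EX_s$. The environment is* regular *if it has a unique best action $s^*$ and $\pi_{s^*}<1$.*

In a regular environment we call the other actions *inferior*. We put $\Delta_s=\pi_{s^*}-\pi_s$ and $\Delta=\min_{s\ne s^*}\Delta_s$.

In round $t=1,2,\dots$, individual $i$ draws an action from her mixed strategy $\sigma^i_t$. She also samples one individual, who is $j$ with probability $P_{ij}$. These draws are independent given the past. She observes her own payoff, and the action and payoff of the sampled individual.

**Assumption 1.** *The stochastic matrix $P$ is irreducible and has zero diagonal.*

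Payoff vectors are drawn afresh in each round. Following Morales (2002), we consider two cases.

(a) *Common Events Condition*: one vector is drawn, and it applies to everybody.

(b) *Independent Events Condition*: an independent vector is drawn for each individual.

A round is an *encounter* for an individual if her action differs from the one she samples.

## 3 Expediency and Long-Run Loss

Suppose that an individual plays $s$, receives $x$, and samples an action $a\neq s$ with payoff $y$. We study the revision

$$
\sigma_{t+1}(s)=\sigma_t(s)+B_t(s,a)\,\xi,\qquad \sigma_{t+1}(a)=\sigma_t(a)-B_t(s,a)\,\xi, \tag{1}
$$

$$
0<B_t(s,a)<\min\{\sigma_t(s),\sigma_t(a)\}. \tag{2}
$$

No other probability changes, and nothing changes outside encounters. There are two versions.

* In the *deterministic version*, $\xi=x-y$.
* In the *lottery version*, $\xi=\operatorname{sign}(x-y)$ with probability $|x-y|$, and $\xi=0$ otherwise.

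If the sampled action has distribution $\theta$, then in both versions the expected change in expected payoff is

$$
\sum_{s\ne a}\sigma_t(s)\theta(a)B_t(s,a)(\pi_s-\pi_a)^2 .
$$

This is positive for every $\theta$ unless all actions have the same mean. So both versions are absolutely expedient.

Conversely, consider a deterministic rule which is continuous in payoffs and revises only the played and sampled actions. Morales (2002, Propositions 1 and 2 and Theorem 1) shows that, from a fully mixed strategy, it is absolutely expedient only if it has the form (1) with $\xi=x-y$ and positive coefficients. The upper bound in (2) says that the strategy stays fully mixed whatever the payoffs. The deterministic version is therefore exactly his class of rules, applied at every date.

**Definition 2** *A* profile *specifies fully mixed initial strategies and coefficients $B^i_t$ satisfying (2). The coefficients are measurable functions of all actions, samples, received payoffs and coin tosses before round $t$. The profile is* decentralised *if each individual uses only her own observations and coins.*

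Let $n_i(s,T)$ be the number of times that $i$ plays $s$ in the first $T$ rounds. The *loss* of the population is

$$
R(T)=\sum_{i}\sum_{s\ne s^*}\Delta_s\,E\,n_i(s,T).
$$

**Definition 3** *A profile is* consistent *if $R(T)=o(T^\eta)$ for every $\eta>0$ in every regular environment.*

Three quantities will determine the loss. Fix a regular environment and an inferior action $s$. Let $\nu_s$ be the joint law of the payoffs $(x,y)$ of two individuals who play $s$ and $s^*$ in the same round. It is the law of $(X_s,X_{s^*})$ under Common Events, and the product of the two marginals under Independent Events. Call a law $\nu'$ on $[0,1]^2$ *admissible* if it has the same second marginal as $\nu_s$ and $\int x\,d\nu'>\pi_{s^*}$. Define

$$
K_s=\inf_{\nu'\text{ admissible}}\mathrm{KL}(\nu_s\|\nu'),\qquad J_s=-E\log(1+\xi),
$$

where KL is relative entropy and $\xi$ is generated from $(x,y)\sim\nu_s$. We have $J_s\in[\Delta_s,\infty]$, and we read $1/\infty$ as $0$. In the lottery version $\xi=-1$ has positive probability, so $J_s=\infty$.

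Call $v\in[0,\infty)^N$ a *cover* if $v_i+(Pv)_i\ge1$ for all $i$. Write $|v|=\sum_i v_i$ and define

$$
\gamma(P)=\min\{|v|: v\text{ is a cover}\}.
$$

We shall need a second expression for $K_s$. Let $\mathcal G$ be the set of functions $g(x,y)=h(y)+\lambda(1-x)$ with $h$ continuous and positive, $\lambda\ge0$ and $g\le1$. Fix a uniformly dense sequence $g_1,g_2,\dots$ in $\mathcal G$. By inserting copies of the constant function, arrange that $g_1\equiv1$ and $g_r\ge1/r$. Put

$$
G(r,a)=E\,g_r(X_a,X_a),\qquad \kappa_s(r)=\int\log g_r\,d\nu_s-\log G(r,s^*).
$$

**Lemma 1** *We have $0<K_s<\infty$ and $K_s=\sup_r\kappa_s(r)$. Under Independent Events, the infimum defining $K_s$ may be restricted to product laws.*

This is a conditional form of the duality of Honda and Takemura (2010).

**Remark 1** *Under Independent Events, $K_s$ is therefore the index of Burnetas and Katehakis (1996). A consistent planner who chooses all actions and sees all payoffs loses at least $(1-o(1))\sum_s(\Delta_s/K_s)\log T$. We call this the* planner's bound.

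## 4 Efficient Imitative Rules

Unless stated otherwise, the results hold for both versions and under both conditions. We begin with two restrictions that apply to all consistent profiles, decentralised or not.

**Proposition 1** *For a consistent profile, a regular environment and an inferior action $s$,*

$$
\liminf_{T\to\infty}\frac{\sum_iE\,n_i(s,T)}{\log T}\ge\frac1{K_s}.
$$

The argument is that of Lai and Robbins (1985), with one addition. Under Common Events, a population might learn more cheaply by trying several inferior actions in the same round. We show that consistent expedient imitators do this only finitely often.

**Proposition 2** *For a consistent profile, a regular environment, an inferior action $s$ and every individual $i$,*

$$
\liminf_{T\to\infty}\frac{E\,n_i(s,T)+\sum_jP_{ij}E\,n_j(s,T)}{\log T}\ge\frac1{J_s}.
$$

The intuition is as follows. Consistency forces the probability of $s$ down to about $1/T$. By (2), an encounter with the best action lowers the logarithm of this probability by at most $J_s$ on average. So each individual must play or see $s$ about $(\log T)/J_s$ times, however sure she is that it is inferior.

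The main task is to show that there is no further restriction. Given a cover $v$, we construct a decentralised profile $\Sigma(v)$. Each individual keeps a *reserve* of probability on every action and transfers only the excess over the reserve. She lowers the reserve as her own experience with the action accumulates.

Let *block* $k$ consist of the rounds $t$ with $e^{k-1}\le t<e^k$, and let $k(t)$ be the block of round $t$. Put

$$
M_k=\lceil\exp(k^{1/3})\rceil,\qquad b_k=\frac k{k+1},\qquad \bar r_k=\lceil\log(k+1)\rceil,\qquad \alpha_i=\frac1{\max\{1,v_i\}}.
$$

Take any fully mixed initial strategies, and let $\rho$ be a positive lower bound on their entries. Individual $i$ behaves as follows in round $t$ of block $k$. We omit the superscript $i$.

*(i) Data.* She keeps all payoffs that she samples from each action. She also keeps a *record* for each ordered pair $(s,a)$ of distinct actions. When she plays $s$ and samples $a$, she adds $(x,y,\xi)$ to this record with probability $\min\{1,e^{-4k/5}/\sigma_t(s)\}$.

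*(ii) Evidence.* If $y_1,\dots,y_n$ are the payoffs sampled from $a$ before round $t$, let

$$
U_t(r,a)=\min\Big\{1,\ \frac1n\sum_{l=1}^ng_r(y_l,y_l)+\frac{M_k^2}{\sqrt n}\Big\},
$$

with $U_t(r,a)=1$ if $n=0$. Summing over the entries made in record $(s,a)$ before round $t$, let

$$
Z_t(s,a)=\max_{r\le\bar r_k}\sum\log\frac{g_r(x,y)}{U_t(r,a)},\qquad W_t(s,a)=-\sum\log(1+b_k\xi).
$$

Since $g_1\equiv1$, we have $Z_t\ge0$. The evidence against $s$ is

$$
I_t(s)=\max_{a\ne s}\min\{|v|Z_t(s,a),\ W_t(s,a)^+,\ M_k^2\}.
$$

*(iii) Reserves.* The round is *bold* if she has so far had fewer than $M_k$ encounters in the block, and *cautious* otherwise. Start from $\ell_0(s)=0$. In a bold round set

$$
\ell_t(s)=\max\Big\{\ell_{t-1}(s),\ \frac{4k}5,\ k+\alpha_i\big(I_t(s)-\sqrt{I_t(s)}-v_ik\big)\Big\}. \tag{3}
$$

In a cautious round set $\ell_t(s)=\ell_{t-1}(s)$. The reserve is $\phi_t(s)=\rho e^{-\ell_t(s)}/k$, and the *free mass* is $f_t(s)=\sigma_t(s)-\phi_t(s)$.

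*(iv) Coefficients.* She uses $B_t(s,a)=\beta_t\min\{f_t(s),f_t(a)\}$, where $\beta_t=b_k$ in bold rounds and $\beta_t=1/(k+1)$ in cautious rounds.

Reserves never increase and $\beta_t<1$. Hence free masses stay positive and (2) holds. The rule does not use the horizon, the identity of the sampled individual, or knowledge of which condition holds. About the network it uses only $v_i$ and $|v|$.

**Proposition 3** *Let $v$ be a cover. Under $\Sigma(v)$, in every regular environment, for all $i$ and all inferior $s$,*

$$
\frac{n_i(s,T)}{\log T}\longrightarrow v_i\max\Big\{\frac1{|v|K_s},\frac1{J_s}\Big\}\quad\text{in }L^1 .
$$

*In particular, $\Sigma(v)$ is consistent.*

To see why the construction works, note first that the best action is safe as long as *one* individual keeps a sufficient reserve on it. Those who observe her will adopt it, and so will those who observe them. Each individual can therefore make do with the share $v_i/|v|$ of the evidence that she would need alone. The statistic $Z$, which is a test martingale up to small corrections, measures this evidence. Making the probability of an action exponentially small in the evidence against it is an idea of Honda and Takemura (2011).

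The statistic $W$ keeps an individual playing $s$ for long enough that her observers can abandon it. Bold rounds remove inferior actions at the greatest feasible speed. Cautious rounds allow a best action which has become rare to recover.

We can now state the main results.

**Theorem 1** *Consider the deterministic version, under either condition. Every consistent profile satisfies, in every regular environment,*

$$
\liminf_{T\to\infty}\frac{R(T)}{\log T}\ \ge\ \sum_{s\ne s^*}\Delta_s\max\Big\{\frac1{K_s},\frac{\gamma(P)}{J_s}\Big\}. \tag{4}
$$

*There is one decentralised profile for which $R(T)/\log T$ converges to the right-hand side in every regular environment, under both conditions.*

**Theorem 2** *In the lottery version the same statements hold with the right-hand side of (4) replaced by $\sum_{s\ne s^*}\Delta_s/K_s$. Thus, under Independent Events, absolutely expedient imitation without communication attains the planner's bound in every regular environment, on every network satisfying Assumption 1.*

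**Remark 2** *The propositions also describe how the loss can be shared. Fix a regular environment and an inferior action with $J_s<\infty$. Let $n\geq0$ be any vector with $|n|\ge1/K_s$ and $n_i+(Pn)_i\ge1/J_s$ for all $i$. Then $\Sigma(J_sn)$ gives $En_i(s,T)/\log T\to n_i$. So Propositions 1 and 2 describe exactly the attainable rates for that action. The local constraints have the form of those in the public good game of Bramoullé and Kranton (2007).*

The following consequences concern the deterministic version in regular environments.

**Corollary 1**

*(a) We have $1\le\gamma(P)\le N/2$. The upper bound is attained whenever $P$ is doubly stochastic. The lower bound is attained when one individual is sampled with certainty by all the others.*

*(b) Under Independent Events the planner's bound is attainable if and only if $\gamma(P)K_s\le J_s$ for all inferior $s$. This holds on every network if all payoffs lie in $\{0,1\}$. It also holds on every network if $N\le \operatorname{Var}(X_s)^2/(2\Delta_s^2)$ for all inferior $s$.*

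*(c) Passing from Independent to Common Events weakly raises $K_s$. If $X_s$ and $X_{s^*}$ are comonotone, it weakly lowers $J_s$.*

Symmetric sampling, which is the usual assumption in this literature, is thus the worst case. By part (c), comonotone common shocks lower the cost of information and raise the cost of adjustment.

For an example, let two actions pay $\omega$ and $\omega+\frac12$, where $\omega$ is $0$ or $\frac12$ with equal probabilities. Let $P$ be doubly stochastic. Under Independent Events, $K_s=\frac32\log2$ and $J_s=\infty$, so the least loss is asymptotically $(\log T)/(3\log2)$ for every $N$. Under Common Events, $K_s\ge\frac32\log2$ and $J_s=\log2$, so it is asymptotically $N(\log T)/(4\log2)$.

## 5 Conclusion

We have determined, to first order, the long-run cost of absolutely expedient imitation in regular environments on strongly connected networks. A population must pay for information and for adjustment, and it pays the larger of the two bills. Communication cannot reduce this cost. Randomising the revision removes the second bill, although it leaves the expected one-round motion unchanged.

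Our efficient rules use memory and a clock. They show what the axioms permit, and we do not offer them as a description of behaviour. The results are asymptotic for a fixed population, and they do not cover ties for the best action. It would be interesting to know the corresponding constants when memory is limited, when several individuals are sampled, and when individuals choose their coefficients strategically.

## 6 Appendix

Positive constants $c,C$ may change from line to line. They may depend on the environment, $P$, $v$ and $\rho$. Let $\mathcal F_t$ describe the past before round $t$, and let $q^i_t=1-\sigma^i_t(s^*)$. A *collision* is a round in which at least two individuals play inferior actions.

In an encounter between $s$ and $s^*$, we choose the sign of $\xi$ so that $\sigma_t(s)$ changes by $B\xi$, where $B$ is the coefficient used. Then $\xi$ has the law used to define $J_s$, whichever of the two actions was played. In particular $E\xi=-\Delta_s$.

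We use three standard facts.

(F1) The payoffs of a round are independent of the past and of that round's actions, samples and recording coins. Hence the successive entries of a record form an initial segment of an i.i.d. sequence. So do the payoffs that an individual samples from a given action, and the values of $\xi$ in her encounters between $s$ and $s^*$. We apply Hoeffding's inequality to these sequences with a union bound over their length.

(F2) A non-negative supermartingale with initial mean at most $u$ ever reaches $u'$ with probability at most $u/u'$ (Ville's inequality).

(F3) Let $n_t$ count a sequence of adapted events, and let $A_t$ be the sum of their conditional probabilities. Then $\exp(A_t/2-n_t)$ is a supermartingale. So, outside an event of probability $e^{-2k}$, we have $A_t\le2n_t+4k$ for all $t$.

**Proof of Lemma 1.** Write $\nu=\nu_s$. Pinsker's inequality gives $K_s\ge2\Delta_s^2$. If $\nu'$ is admissible, then $\int g_r\,d\nu'\le G(r,s^*)$. The variational inequality $\int\log g_r\,d\nu\le\mathrm{KL}(\nu\|\nu')+\log\int g_r\,d\nu'$ then gives $\kappa_s(r)\le K_s$.

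For the converse, fix $\lambda>0$. Let $h_\lambda(y)$ be the least $h\ge0$ such that

$$
\int\frac{\nu(dx\mid y)}{h+\lambda(1-x)}\le1 .
$$

Equality holds if $h_\lambda(y)>0$. Also $1-\lambda\le h_\lambda\le1$ and $|h_\lambda-h_{\lambda'}|\le|\lambda-\lambda'|$.

Put $g^\lambda(x,y)=h_\lambda(y)+\lambda(1-x)$. Define $\nu^\lambda$ by keeping the second marginal of $\nu$, using the conditional measure $\nu(dx\mid y)/g^\lambda(x,y)$, and placing any missing conditional mass at $x=1$. The function $g^\lambda$ vanishes on the added mass, so $\int g^\lambda d\nu^\lambda=1$. With $m_\lambda=\int x\,d\nu^\lambda$, this reads

$$
\int h_\lambda\,d\nu+\lambda(1-m_\lambda)=1 .
$$

Hence $m_\lambda$ is continuous in $\lambda$ and tends to $1$ as $\lambda\to\infty$. As $\lambda\to0$, $g^\lambda\to1$ uniformly, so $m_\lambda\to\pi_s$. Choose $\lambda$ with $m_\lambda=\pi_{s^*}$. Then $Eg^\lambda(X_{s^*},X_{s^*})=1$.

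Moving a fraction $\eta$ of the mass of $\nu^\lambda$ to $x=1$ gives an admissible law. It is at least $(1-\eta)\nu/g^\lambda$. Letting $\eta\to0$, we obtain $K_s\le\int\log g^\lambda\,d\nu<\infty$.

Now approximate $h_\lambda+\varepsilon$ in $L^1(\nu)$ by continuous functions with values in $[\varepsilon,1+\varepsilon]$. Rescale the resulting functions $g$ so that they lie in $\mathcal G$, and approximate them uniformly by the $g_r$. This gives

$$
\sup_r\kappa_s(r)\ge\int\log g^\lambda\,d\nu-\log(1+\varepsilon)
$$

for every $\varepsilon>0$. Hence $\sup_r\kappa_s(r)=K_s=\int\log g^\lambda\,d\nu$. If $\nu$ is a product, then $h_\lambda$ is constant and the admissible laws just constructed are products. ■

**Lemma 2** *Fix a regular environment and let $p=1+\Delta$. Under any profile, $q^i_t$ and $(q^i_t)^p$ are supermartingales. Under a consistent profile, almost surely $q^i_t\le t^{-1+o(1)}$ and there are finitely many collisions.*

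**Proof.** The quantity $q^i_t$ changes only in encounters between $s^*$ and an inferior action. It is then multiplied by $1+b\xi$, where $b\in(0,1)$ is fixed before payoffs are drawn and $E\xi\le-\Delta$. For $u\ge-1$ we have $(1+u)^{p-1}\le1+(p-1)u$, and so $(1+u)^p\le1+pu+(p-1)u^2$. Therefore $E(1+b\xi)^p\le1-pb\Delta+\Delta b^2\le1$. This proves the first claim.

Since $Eq^i_t$ is non-increasing, $tEq^i_t\le R(t)/\Delta$. Under consistency, (F2) shows that for each $\eta>0$ the probability that $\sup_{t\ge2^k}q^i_t\geq2^{-k(1-2\eta)}$ is $O(2^{-k\eta})$. The Borel–Cantelli lemma gives $q^i_t\le t^{-1+o(1)}$. The conditional probability of a collision is at most $\sum_{i<j}q^i_tq^j_t$, which is then almost surely summable. The conditional Borel–Cantelli lemma completes the proof. ■

**Proof of Proposition 1.** Fix $\varepsilon\in(0,\frac12)$ and an admissible $\nu'$ with $\mathrm{KL}(\nu_s\|\nu')\le K_s+\varepsilon$. Under Independent Events take $\nu'$ to be a product.

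Define a second environment as follows. Draw $X$ from the original environment, and with probability $1-\eta$ redraw $X_s$ from $\nu'(\cdot\mid X_{s^*})$. For small $\eta>0$ this environment is regular, with best action $s$. The joint law of the other coordinates is unchanged. The pair law $\nu_s$ becomes $\nu''=\eta\nu_s+(1-\eta)\nu'$, and by convexity $\mathrm{KL}(\nu_s\|\nu'')\le K_s+\varepsilon$.

Let $\Lambda_T$ be the log-likelihood ratio of the first $T$ rounds, original against new. Each round contributes at most $N\log(1/\eta)$. A round in which nobody plays $s$ contributes zero. A round in which one individual plays $s$ and all others play $s^*$ contributes $\log(d\nu_s/d\nu'')(x,y)$, and these contributions are i.i.d. with mean $\mathrm{KL}(\nu_s\|\nu'')$. All other rounds are collisions.

Write $n(T)=\sum_in_i(s,T)$. Lemma 2 and the strong law give an almost surely finite random variable $\Gamma$ such that, in the original environment,

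$$
\Lambda_T\le(K_s+2\varepsilon)n(T)+\Gamma\quad\text{for all }T. \tag{5}
$$

Let $A_T$ be the event that $n(T)\le(1-2\varepsilon)(\log T)/(K_s+2\varepsilon)$ and $\Lambda_T\le(1-\varepsilon)\log T$. For large $T$, at least $T$ plays on $A_T$ are inferior in the new environment. Using primes for that environment, we get

$$
\Pr(A_T)\le T^{1-\varepsilon}{\Pr}'(A_T)\le CT^{-\varepsilon}R'(T)\longrightarrow0 .
$$

By (5), it follows that $n(T)>(1-2\varepsilon)(\log T)/(K_s+2\varepsilon)$ with probability tending to one. Let $\varepsilon\to0$. ■

Under Independent Events each play of $s$ contributes an independent term to $\Lambda_T$, so Lemma 2 is not needed. The same proof then gives the planner's bound of Remark 1.

**Proof of Proposition 2.** We may assume $J_s<\infty$. After the last collision, $\sigma^i_t(s)$ changes only in encounters between $s$ and $s^*$. The $l$-th such encounter multiplies it by $1+u_l\xi_l$, where $u_l\in(0,1)$ is fixed before payoffs are drawn. The variables $\zeta_l=-\log(1+\xi_l)$ are i.i.d., have mean $J_s$, and are at least $-\log 2$. By convexity, for any $A>0$,

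$$
-\log(1+u_l\xi_l)\le u_l\zeta_l\le u_l\min\{\zeta_l,A\}+(\zeta_l-A)^+ .
$$

Apply the strong law for bounded martingale differences to the first term on the right, and the ordinary strong law to the second. Letting $A\to\infty$, we find that almost surely

$$
-\sum_{l\le n}\log(1+u_l\xi_l)\le nJ_s+o(n).
$$

By Lemma 2, $-\log\sigma^i_T(s)\ge(1-o(1))\log T$. So, almost surely, $i$ has at least $(1-o(1))(\log T)/J_s$ such encounters by round $T$. Their expected number is at most $En_i(s,T)+\sum_jP_{ij}En_j(s,T)$. Fatou's lemma gives the result. ■

We now turn to $\Sigma(v)$, in a fixed regular environment. A sequence of events $E_k$ is *negligible* if $\sum_ke^k\Pr(E_k)<\infty$. In Lemmas 3 to 6 we may take $k$ to be large. In particular, an individual's reserves then add up to at most $me^{-4k/5}\le1/8$. Block $k$ has between $e^k/4$ and $e^k$ rounds.

**Lemma 3** *Outside a negligible event, some individual $j$ has $\ell^j_t(s^*)\le k-k^{2/5}$ throughout block $k$.*

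**Proof.** Suppose that no individual does. By (3), each $i$ with $v_i>0$ has a round $t_i$, in a block $k_i\le k$, at which her evidence $I=I_{t_i}(s^*)$ satisfies

$$
k_i+\alpha_i(I-\sqrt I-v_ik_i)>k-k^{2/5}.
$$

Since $\alpha_iv_i\le1$, the inequality remains true with $k$ in place of $k_i$. It gives first $I\ge v_ik/2$, and then $I\ge v_i(k+c\sqrt k)$. Hence $M_{k_i}^2\ge v_ik$, and there are $a_i\ne s^*$ and $r_i\le\bar r_k$ such that, summing over her record $(s^*,a_i)$,

$$
\sum\log\frac{g_{r_i}(x,y)}{U_{t_i}(r_i,a_i)}\ge\frac{v_i}{|v|}(k+c\sqrt k). \tag{6}
$$

By (F1), outside an event of probability $C\bar r_ke^ke^{-ck^2}$, every empirical mean in (ii) with $n\le e^k$ and $r\le\bar r_k$ is at least $G(r,a)-v_ik/\sqrt n$. Then $U_{t_i}(r_i,a_i)\ge G(r_i,a_i)$, and (6) holds with $G$ in place of $U$.

Now fix the pairs $(a_i,r_i)$. For each $i$ with $v_i>0$, form the running product of $g_{r_i}(x,y)/G(r_i,a_i)$ over her record $(s^*,a_i)$. Stop it when its logarithm first reaches the right-hand side of (6). Let $\Psi_t$ be the product of these stopped processes.

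A single new factor has conditional mean at most one, because $g_r$ is affine and non-increasing in $x$ and $\pi_{s^*}\ge\pi_{a_i}$. Every factor is at most $\bar r_k$. By (i), the conditional probability that two or more individuals record a play of $s^*$ in round $t$ is at most $N^2e^{-8k(t)/5}\le N^2t^{-8/5}$. Therefore, under either condition,

$$
E[\Psi_{t+1}\mid\mathcal F_t]\le\Psi_t\big(1+N^2\bar r_k^Nt^{-8/5}\big),\qquad E\Psi_t\le\exp(C\bar r_k^N).
$$

If all the thresholds are reached, then $\Psi_t\ge\exp(k+c\sqrt k)$ at the end of block $k$. Markov's inequality and a union bound over the pairs give probability at most $(m\bar r_k)^N\exp(C\bar r_k^N-k-c\sqrt k)$. This is negligible. ■

Call round $t$ *settled* if $q^i_t\le1/4$ for all $i$.

**Lemma 4** *Outside a negligible event, at least half of the rounds of block $k$ are settled.*

**Proof.** Let $\mathcal T_i$ be the set of rounds of block $k$ in which $q^i_t>1/4$. Let $\theta_t=\sum_jP_{ij}\sigma^j_t(s^*)$ be the probability that $i$ samples $s^*$. We first show that, outside a negligible event,

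$$
\sum_{t\in\mathcal T_i}\theta_t\le CkM_k^2 . \tag{7}
$$

*Bold rounds.* In a round of $\mathcal T_i$ an encounter has probability at least $\theta_t/4$. The bold rounds contain at most $M_k$ encounters. By (F3), they contribute at most $8M_k+16k$ to (7).

*Cautious rounds.* These form a final segment of the block, during which reserves are constant. Put $f^*=f_t(s^*)$, $Q=\sum_{s\ne s^*}f_t(s)$ and $V_t=Q/f^*$. The sum $F=Q+f^*$ is constant on this segment.

In the first round of the block $f^*\ge\phi_t(s^*)/k$, because of the factor $1/k$ in the definition of reserves. Also $\ell_t\le k+M_k^2$. Each bold encounter divides $f^*$ by at most $k+1$. Hence $V_t\le\exp(CM_k^2)$ in the first cautious round.

Only encounters between $s^*$ and an inferior action $s$ change $V_t=F/f^*-1$. In these, $B/f^*\le1/(k+1)\le\Delta/4$. Since $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le\frac12$, the expected change of $V_t$ in such an encounter is at most

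$$
-\frac{\Delta FB}{2(f^*)^2}.
$$

If $t\in\mathcal T_i$, then $Q\ge1/8$. Choose an inferior $s$ with $f_t(s)\ge Q/m$. The individual plays $s$ and samples $s^*$ with probability at least $\theta_t/(8m)$. In that case

$$
B\ge\frac{\min\{Q,f^*\}}{m(k+1)}\ge\frac{Qf^*}{m(k+1)F}.
$$

Thus $E[V_{t+1}\mid\mathcal F_t]\le V_t\exp(-c\theta_t\mathbf 1\{t\in\mathcal T_i\}/k)$. It follows that $V_t\exp\big((c/k)\sum\theta_u\big)$ is a supermartingale on the cautious segment, where the sum runs over earlier cautious rounds in $\mathcal T_i$. By (F2) it stays below $\exp(CM_k^2+2k)$ outside an event of probability $e^{-2k}$. Evaluate it at the last cautious round of $\mathcal T_i$, where $V_t\ge1/8$. This proves (7).

*Spreading.* If $P_{ij}>0$, then $\theta_t\ge3P_{ij}/4$ outside $\mathcal T_j$. So (7) gives $|\mathcal T_i|\le|\mathcal T_j|+CkM_k^2$. If, in addition, $j$ is the individual of Lemma 3, then $\theta_t\ge ce^{-k+k^{2/5}}/k$ throughout the block. In that case (7) gives

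$$
|\mathcal T_i|\le Ck^2M_k^2e^{k-k^{2/5}}=o(e^k).
$$

By irreducibility, every individual, including $j$, has a path to $j$ of length between $1$ and $N$. Hence $|\mathcal T_i|=o(e^k)$ for all $i$. ■

**Lemma 5** *Outside a negligible event, $\phi^i_t(s)\le k^3e^{-k}$ throughout block $k$, for all $i$ and all inferior $s$.*

**Proof.** It is enough to consider the first round $t$ of the block, which is bold. Suppose that $\phi^i_t(s)>k^3e^{-k}$. Then the same is true throughout block $k-1$.

In a settled round of that block, $i$ samples $s^*$ with probability at least $3/4$. She adds an entry to record $(s,s^*)$ with probability at least $\frac34k^3e^{-k}$, because her reserve is below both $\sigma(s)$ and $e^{-4(k-1)/5}$. By Lemma 4 and (F3), outside a negligible event, she has sampled $s^*$ at least $ce^k$ times before $t$, and the record has $n\ge ck^3$ entries.

By Lemma 1, fix $r$ with $\kappa_s(r)>0$. By (F1), outside a negligible event, $U_t(r,s^*)\le G(r,s^*)+o(1)$ and

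$$
Z_t(s,s^*)\ge n\kappa_s(r)/2,\qquad W_t(s,s^*)\ge-b_k\sum\xi\ge n\Delta/4 .
$$

So $I_t(s)\ge ck^3$. Then (3) gives $\ell_t(s)\ge k$, a contradiction. ■

Let $Y_k$ be the number of plays of inferior actions in block $k$.

**Lemma 6** *We have $Eq^i_t\le Ck^3e^{-k}$ for $t$ in block $k$. Moreover $Y_k=Y_k'+Y_k''$, with non-negative terms satisfying $\sum_kEY_k'<\infty$ and $\|Y_k''\|_p\le Ck^3$.*

**Proof.** Fix $i$. Let $A_k$ be the event that $q^i_t\le2mk^3e^{-k}$ in some round of block $k$. Call a round of that block *active* if it is settled, $q^i_t>2mk^3e^{-k}$, and her reserves on inferior actions are at most $k^3e^{-k}$.

In an active round, her most likely inferior action $s$ has $\sigma_t(s)\ge q^i_t/m$ and $q^i_t/(2m)\le f_t(s)\le f_t(s^*)$. Since $\beta_t\ge1/(k+1)$,

$$
E[q^i_{t+1}\mid\mathcal F_t]\le q^i_t-c(q^i_t)^2/k\le q^i_t\exp(-ck^2e^{-k}).
$$

Let $n_t$ count the active rounds before $t$. Then $q^i_t\exp(ck^2e^{-k}n_t)$ is a supermartingale within the block, and it starts below one. Suppose that $A_k$ fails and the conclusions of Lemmas 4 and 5 hold. Then this supermartingale is at least $\exp(-k+ck^2)$ in the last round. By (F2), the complements $A_k^c$ are negligible.

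By Lemma 2 and optional stopping, for $t$ in block $k+1$,

$$
E[(q^i_t)^p\mathbf 1_{A_k}]\le(2mk^3e^{-k})^p .
$$

Together with $\Pr(A_k^c)=o(e^{-k})$, this gives the first claim.

Assign $i$'s inferior plays in block $k+1$ to $Y'_{k+1}$ if $A_k$ fails, and to $Y''_{k+1}$ otherwise. The first kind have summable expectations. For the second kind, the sum of conditional probabilities is $\mathbf 1_{A_k}\sum_tq^i_t$, whose $L^p$ norm is at most $Ck^3$. The count differs from this sum by a martingale with second moment at most $Ck^3$. Since $p\le2$, summing over $i$ completes the proof. ■

**Proof of Proposition 3.** Fix a small $\varepsilon>0$. Constants $C$ will not depend on $\varepsilon$, but $T$ must be large in terms of $\varepsilon$. Put $L=k(T)$ and $k_0=\lceil L^{1/5}\rceil$, and let $t_0$ be the first round of block $k_0+1$. Let $H$ be the number of inferior plays up to round $T$, and $H_0$ the number before round $t_0$. Define

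$$
\delta=\varepsilon(L+H)+H_0\log L,\qquad \mu_s=\min\{|v|K_s,J_s\}\in(0,\infty).
$$

By Lemma 6, $EH_0=O(L^{4/5})$. We proceed in five steps.

*Step 1: A good event.* Let $\Omega_T$ be the event on which (a) to (d) below hold, for all individuals and all inferior $s$.

(a) In every block $k\ge k_0$ there is no collision, $Y_k<M_k$, and throughout the block $q^i_t\le e^{-4k/5}$ and $\phi^i_t(s)\le k^3e^{-k}$.

(b) Nobody plays $s$ in a round $t\le T$ in which she has $\sigma_t(s)\le e^{-k(t)-\varepsilon L}$.

(c) For $t_0\le t\le T$ and $r\le\bar r_{k(t)}$, we have $|\log U_t(r,s^*)-\log G(r,s^*)|\le\varepsilon$.

(d) Each of the following martingales is within $\varepsilon(L+n)$ of zero after $n$ steps, for every $n$:

* the centred sums of $\log g_r(x,y)$, for $r\le\bar r_L$, and of $\log(1+b_k\xi)$, for $k\le L$, over the entries of record $(s,s^*)$;
* the centred sum of $\log(1+b_{k(t)}\xi)$ over an individual's encounters between $s$ and $s^*$ in rounds $t\le T$;
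* the sum of $\mathbf 1\{i\text{ samples }s\}-\sum_jP_{ij}\mathbf 1\{j\text{ plays }s\}$ over the rounds in which somebody plays $s$.

We claim that $\Pr(\Omega_T^c)$ tends to zero faster than every power of $1/L$.

By Lemmas 2, 5 and 6, (F2) and Markov's inequality, (a) fails with probability at most

$$
C\sum_{k\ge k_0}\big(k^3e^{-k/5}+e^{-3k/5}+k^3/M_k\big).
$$

Here the middle term bounds the probability of a collision while all $q^i_t\le e^{-4k/5}$. Property (b) fails with probability at most $NmLe^{-\varepsilon L}$.

Given (a), an individual in block $k>k_0$ has sampled $s^*$ on $n\ge ce^k$ occasions. By (F1), her empirical means are within $k/\sqrt n$ of $G(r,s^*)$, except with probability $C\bar r_ke^{k-2k^2}$. Since $U$ and $G$ are at least $1/\bar r_k$, this gives (c).

Finally, (d) involves $O(L)$ martingales with increments $O(\log L)$. By Azuma's inequality it fails with probability at most $CL\sum_n\exp(-c\varepsilon^2(L+n)/\log^2L)$. This proves the claim.

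In Steps 2 to 4 we work on $\Omega_T$. The martingales in (d) take at most $H$ steps by round $T$, so they are bounded by $\delta$. By (a), from round $t_0$ onwards every round is bold, every encounter involves $s^*$, and every play of an inferior action $s$ is entered in record $(s,s^*)$. In an encounter between $s$ and $s^*$ the coefficient is $b_{k(t)}f_t(s)$.

*Step 2: The reserves.* Fix an inferior $s$. Let $z_i(t)$ be $\mu_s$ times the number of plays of $s$ by $i$ before round $t$, and put

$$
d_i(t)=z_i(t)-v_ik(t).
$$

We want to show that $d_i(T)$ is small.

The function $J(b)=-E\log(1+b\xi)$ is convex, vanishes at $0$ and is positive on $(0,1)$. So it increases to $J_s$ as $b\uparrow1$. With Lemma 1, this gives

$$
\mu_s-\varepsilon\le\min\Big\{|v|\max_{r\le\bar r_k}\kappa_s(r),\ J(b_k)\Big\}\le\mu_s\qquad(k\ge k_0). \tag{8}
$$

Let $t_0\le t\le T$. By (c), (d) and (8), the quantity $\min\{|v|Z_t(s,s^*),W_t(s,s^*)^+\}$ is within $C\delta$ of $\mu_s$ times the length of record $(s,s^*)$. That record omits at most $H_0$ plays of $s$. A record $(s,a)$ with $a\ne s^*$ has at most $H_0$ entries, so $W_t(s,a)\le C\delta$. The cap in the definition of $I_t$ is harmless, because $z_i(t)\le\mu_s(H_0+kM_k)\le C\delta+M_k^2$ with $k=k(t)$. Hence

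$$
|I_t(s)-z_i(t)|\le C\delta .
$$

For $t<t_0$ we have $I_t(s)\le C\delta$. Also $\sqrt{I_t(s)}\le\varepsilon I_t(s)+1/\varepsilon\le C\delta$.

The expression $k(t)+\alpha_id_i(t)=(1-\alpha_iv_i)k(t)+\alpha_iz_i(t)$ is non-decreasing in $t$. So (3) yields, for $t_0\le t\le T$,

$$
k(t)+\alpha_id_i(t)-C\delta\ \le\ \ell^i_t(s)\ \le\ \max\Big\{\frac{4k(t)}5,\ k(t)+\alpha_id_i(t)+C\delta\Big\}. \tag{9}
$$

By (a), $\ell^i_t(s)\ge k(t)-4\log k(t)+\log\rho>4k(t)/5$. Therefore

$$
d_i(t)\ge-C\delta\qquad(t_0\le t\le T). \tag{10}
$$

*Step 3: The probabilities.* From round $t_0$ onwards, $\sigma^i_t(s)$ changes only in encounters between $s$ and $s^*$. At such an encounter in round $u$,

$$
\sigma_{u+1}(s)=\phi_u(s)+f_u(s)(1+b_{k(u)}\xi)\le\phi_u(s)+\sigma_u(s)(1+b_{k(u)}\xi).
$$

Let $\Pi(u,t)$ be the product of the factors $1+b\xi$ over these encounters in rounds $u,\dots,t-1$. Iterating,

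$$
\sigma_t(s)\le\Pi(t_0,t)+\sum_u\phi_u(s)\,\Pi(u+1,t), \tag{11}
$$

where $u$ runs over these encounters in rounds $t_0,\dots,t-1$. There are at most $H+1\le e^\delta$ terms.

Since there are no collisions, the number of these encounters in an interval is the number of times $i$ plays $s$ plus the number of times she samples it. By (d) and (8), both $-\log\Pi(u,t)$ and $-\log\Pi(u+1,t)$ are at least

$$
z_i(t)-z_i(u)+\sum_jP_{ij}\big(z_j(t)-z_j(u)\big)-C\delta .
$$

Suppose that $i$ plays $s$ in a round $t$ with $t_0\le t\le T$. By (b), some term in (11) exceeds $e^{-k(t)-2\delta}$. Use (9) to bound $\phi_u(s)$. For the first term of (11), take $u=t_0$ and use $k(t_0)+\alpha_id_i(t_0)\le C\delta$. We obtain a round $u\in[t_0,t]$ such that

$$
k(t)+C\delta\ge k(u)+\alpha_id_i(u)+z_i(t)-z_i(u)+\sum_jP_{ij}\big(z_j(t)-z_j(u)\big).
$$

Put $w=k(t)-k(u)$. Since $\alpha_i\le1$, we have $z_i(t)-z_i(u)\ge\alpha_i(d_i(t)-d_i(u))+\alpha_iv_iw$. Hence

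$$
\alpha_id_i(t)\le(1-\alpha_iv_i)w-\sum_jP_{ij}\big(z_j(t)-z_j(u)\big)+C\delta . \tag{12}
$$

*Step 4: Nobody runs far ahead.* Let $D(k)$ be the largest value of $d_j(t)^+$ over all $j$ and all $t\in[t_0,T]$ with $k(t)\le k$. Set $D(k)=0$ if there is no such round.

If $v_i\ge1$, then (12) gives $d_i(t)\le C\delta$. If $v_i<1$, then $\alpha_i=1$. The sum in (12) is non-negative. By (10) and the definition of a cover, it is also at least

$$
(Pv)_iw-D(k(u))-C\delta\ \ge\ (1-v_i)w-D(k(u))-C\delta .
$$

In both cases,

$$
d_i(t)\le\min\{w,D(k(u))\}+C\delta .
$$

Now $d_i(t_0)\le C\delta$, and $d_i$ increases only after a play of $s$, by at most $\mu_s$. Let $w_0=\lceil\sqrt\varepsilon L\rceil$, and distinguish the cases $w\le w_0$ and $w>w_0$. We get

$$
D(k)\le\max\{w_0,D(k-w_0)\}+C\delta\qquad(k\le L).
$$

Iterating gives $D(L)\le w_0+C\lceil L/w_0\rceil\delta\le C\delta/\sqrt\varepsilon$. Together with (10), this shows that on $\Omega_T$, for all $i$ and all inferior $s$,

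$$
\Big|n_i(s,T)-\frac{v_iL}{\mu_s}\Big|\le C\sqrt\varepsilon\,(L+H)+\frac{CH_0\log L}{\sqrt\varepsilon}. \tag{13}
$$

*Step 5: Expectations.* Sum (13) over $i$ and $s$. For small $\varepsilon$, the term in $H$ can be moved to the left, which gives $H\le CL+CH_0(\log L)/\sqrt\varepsilon$ on $\Omega_T$. Substitute this into (13) and use $EH_0=O(L^{4/5})$. Then

$$
E\Big[\Big|n_i(s,T)-\frac{v_iL}{\mu_s}\Big|\mathbf 1_{\Omega_T}\Big]\le C\sqrt\varepsilon\,L+o(L).
$$

On the complement, Lemma 6, Hölder's inequality and Step 1 give

$$
E\big[(H+L)\mathbf 1_{\Omega_T^c}\big]\le\sum_kEY_k'+CL^4\Pr(\Omega_T^c)^{1-1/p}=O(1).
$$

Finally $L/\log T\to1$, and $\varepsilon$ was arbitrary. ■

**Proof of Theorems 1 and 2.** Suppose that $J_s<\infty$, and fix $\varepsilon\in(0,1)$. By Proposition 2, the vector with entries $J_sEn_i(s,T)/((1-\varepsilon)\log T)$ is a cover for large $T$. Hence $\liminf\sum_iEn_i(s,T)/\log T\ge\gamma(P)/J_s$. This is trivially true if $J_s=\infty$. Combining it with Proposition 1 and summing over $s$ gives (4).

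For attainability, apply Proposition 3 to a cover with $|v|=\gamma(P)$. In the lottery version $J_s=\infty$ for every inferior $s$, which gives Theorem 2. ■

**Proof of Corollary 1.** (a) Since $P_{ii}=0$, every cover satisfies $1\le v_i+(Pv)_i\le|v|$. The vector $(\frac12,\dots,\frac12)$ is always a cover. If $P$ is doubly stochastic, adding the constraints gives $2|v|\ge N$. If all others sample $j$ with certainty, the $j$-th unit vector is a cover.

(b) The first claim follows from Theorem 1. With binary payoffs, the pair $(x,y)=(0,1)$ has positive probability, so $J_s=\infty$.

For the last claim, put $V=\operatorname{Var}(X_s)$. As $N\ge2$, the hypothesis gives $\Delta_s/V\le\frac12$. Reweight the first marginal of $\nu_s$ by the density $1+\tau(x-\pi_s)$, with $\tau$ slightly larger than $\Delta_s/V$. The resulting law is admissible. Since $-\log(1+u)\le-u+u^2$ for $u\ge-\frac12$, we get $K_s\le\Delta_s^2/V$. Since $-\log(1+u)\ge-u+u^2/4$ on $(-1,1]$, independence gives $J_s\ge V/4$. Thus $\gamma(P)K_s\le N\Delta_s^2/(2V)\le J_s$.

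(c) Relative entropy does not increase on passing to first marginals. This gives the claim about $K_s$. For two independent copies $(x,y)$ and $(x',y')$ of a comonotone pair,

$$
(1+x-y)(1+x'-y')-(1+x-y')(1+x'-y)=(x-x')(y-y')\ge0 .
$$

Compare the logarithms of the two products and take expectations. This gives the claim about $J_s$. ■
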